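# Learning Rate Rewinding Is a Ratchet for Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning Rate Rewinding (LRR) finds better sparse networks than iterative pruning with Weight Rewinding (WR), and experiments attribute this to parameter signs. We prove a separation between the two methods for two-layer ReLU networks with $k$ hidden neurons of fan-in and fan-out $d$, on masks that join each input to each output by at most one path. Training starts from a random initialization and follows the diffusion limit of SGD with label noise of variance $\sigma^2$. LRR recovers the mask and every sign of a sparse teacher from a nearly optimal number of samples, $\sigma^2 d\,\mathrm{polylog}(d)$. WR finds the same mask, but it recovers the teacher with probability at most $(1/2+o(1))^k$, and its expected relative error is at least $39\%$. These bounds hold for every rewinding point and every decaying schedule with up to $\sigma^2d^{4/3-\gamma}$ samples, and the exponent $4/3$ is sharp. The cause is a range of noise levels that erases wrong signs and preserves correct ones. Gradual pruning carries every neuron through this range, and only LRR accumulates the gains.

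## 1 Introduction

Good sparse networks are easier to obtain by pruning a larger model than by training them directly. The standard procedures alternate between training and removing the smallest weights. They differ in how the next training cycle starts. Iterative Magnitude Pruning (IMP) resets the surviving weights to their initial values (Frankle & Carbin, 2019). Weight Rewinding (WR) resets them to a checkpoint of the first training run (Frankle et al., 2020). Learning Rate Rewinding (LRR) keeps the weights, resets only the learning rate, and usually performs best (Renda et al., 2020).

Gadhikar & Burkholz (2024) traced this advantage to parameter signs. In their experiments, LRR changes signs in early cycles and then keeps them, and its signs and mask are enough to close the gap to WR. They also analyzed one ReLU neuron under gradient flow. There, LRR succeeds for half of the initializations and IMP for a quarter.

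That model leaves the main questions open. Gradient flow has no learning rate to rewind, so it cannot distinguish LRR from fine-tuning. Its only useful sign flip occurs in the first cycle, so WR with a late checkpoint does as well as LRR. The cause of the flips is also unsettled: Gadhikar et al. (2024) ask whether it is overparameterization or the cyclic schedule.

We answer these questions in a model with many neurons and gradient noise. Each neuron can end in the teacher's configuration or in a mirrored one, in which all its signs are wrong. The outcome is governed by a temperature, proportional to the learning rate times the number of weights the neuron has left. Because the ReLU is not an odd function, the mirrored configuration is destroyed at a lower temperature than the correct one. A cycle whose peak lies between these temperatures gives every wrong neuron a new chance and leaves every correct neuron correct.

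**Contributions.**

- We determine the critical temperature exactly. A cycle slightly above it repairs a wrong neuron with probability $1/2+o(1)$ and preserves correct neurons (Theorem 2.1).
- We prove that LRR recovers the mask and all signs of the teacher, for polynomially many neurons. The peak learning rate need not be tuned to the critical value (Theorem 2.2).
- We prove that WR fails on about half of the neurons or more, for every rewinding point and even when it is given the true mask. No decaying schedule avoids this below a sharp sample threshold (Theorem 2.3 to Proposition 2.5).
- We show that, once the mask is known, larger learning rate cycles can replace overparameterization in this model (Section 3).

### 1.1 Related Work

**Signs and rewinding.** The importance of signs was observed by Zhou et al. (2019) and studied further by Oh et al. (2025). The closest theory is the single-neuron analysis of Gadhikar & Burkholz (2024), which Gadhikar et al. (2025) extended to reparameterized flows. Sakai & Ichikawa (2026) bound how often SGD changes the sign of a weight. We know of no earlier proof that separates LRR from WR at all rewinding points.

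**High-dimensional SGD.** Describing teacher–student training by a few overlaps follows Saad & Solla (1995), and diffusion models of SGD were developed by Li et al. (2017). Ben Arous et al. (2022) showed that step sizes of order $1/d$ add a drift to the overlaps, and that fluctuations near an unstable point select a basin at random. We use both ideas. Rangriz (2025) computes a critical step size for phase retrieval. Spurious minima of two-layer ReLU networks are studied by Safran & Shamir (2018) and Huang et al. (2026).

**Learning rate schedules.** Benefits of decay in nonconvex problems are analyzed by d'Ascoli et al. (2022) and Ozgul et al. (2026), and benefits of cycles on quadratics by Goujaud et al. (2022). Branch selection by slow passage through an asymmetric bifurcation is classical (Kondepudi & Nelson, 1985), and our pathwise estimates are in the spirit of Berglund & Gentz (2006). The word *ratchet* refers to the analogous effect of periodic noise in an asymmetric potential (Reimann, 2002).

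## 2 Theoretical Insights for Networks with Many Hidden Neurons

**Intuition behind the ratchet.** Let $q$ be the cosine between the incoming weights of a neuron and those of its teacher. Gradient noise in all other directions pulls $q$ towards zero. For small $q$, and with the outgoing weights at equilibrium, the drift at temperature $T$ has the form
$$\dot q\approx c_1(T_c^2-T^2)\,q+c_2q^2,\qquad c_1,c_2>0 .$$
For $T<T_c$, zero repels on both sides and the sign of $q$ is locked. For $T$ slightly above $T_c$, a negative $q$ returns to zero, while the quadratic term sustains a sufficiently positive $q$. When the learning rate drops, a neuron at zero leaves in a random direction. The proofs treat the full dynamics and do not use this approximation.

**Problem set-up.** Let $\psi$ be the ReLU, shifted and scaled to have mean $0$ and variance $1$ under a standard Gaussian. The student and teacher have vector outputs:
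$$f(x)=\sum_{j=1}^k a_j\,\psi(w_j\cdot x),\qquad f^*(x)=\sum_{j=1}^k\mu_ju_j\,\psi(v_j\cdot x).$$
The vectors $w_j,u_j,v_j$ have unit norm, and $\mu_j\in[1,\bar\mu]$. The centering and the constraint on $w_j$ play the role of normalization layers. The data are $x\sim\mathcal N(0,I)$ and $y=f^*(x)+\sigma\zeta$, with independent $\zeta\sim\mathcal N(0,I)$. The *relative error* is $\mathbb E\|f-f^*\|^2/\mathbb E\|f^*\|^2$.

In the starting mask, each neuron has $d$ incoming and $d$ outgoing weights, and no two neurons share both an input and an output. For $k=1$ this is a fully connected network. For larger $k$ it includes block-diagonal masks. It also includes masks that split inputs and outputs into groups of size $d$ and place one neuron on each pair of groups.

The teacher is a subnetwork of the starting mask. Each $u_j$ and $v_j$ has exactly $s=\lceil pd\rceil$ nonzero entries, all of magnitude at least $\beta/\sqrt s$. We initialize $w_j$ uniformly on its sphere and $a_j\sim\mathcal N(0,I/d)$, independently.

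The constants $p,\beta,\bar\mu$ are fixed, $d\to\infty$, and $k$ is at most polynomial in $d$. We write $\ell=\log d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-N})$ for every $N$.

Dropping the index $j$, define the overlaps $n=a\cdot u$ and $q=w\cdot v$. The excess loss $\frac12\mathbb E\|f-f^*\|^2$ is the sum over neurons of
$$\tfrac12\big(\|a\|^2-2\mu nK(q)+\mu^2\big),\qquad K(q)=\frac{\sqrt{1-q^2}+q(\pi-\arccos q)-1}{\pi-1}.\tag{1}$$
Here $K$ is the centered arc-cosine kernel (Cho & Saul, 2009). Put $\kappa=K'(0)=\pi/(2\pi-2)$.

Besides the global minimum $(a,w)=(\mu u,v)$, there is a local minimum $(-\mu u/(\pi-1),-v)$. We call a neuron *correct* if three conditions hold:

- It is within Euclidean distance $1/\ell$ of the global minimum.
- On the teacher's support, all its weights have the signs of that minimum.
- In each of $a$ and $w$, these weights are larger in magnitude than all others.

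We call it *mirrored* if the same holds for the local minimum.

**Training.** Consider SGD with one fresh sample per step, learning rate $\eta$, and renormalization of each $w_j$. Suppose a neuron has $m$ incoming and $m$ outgoing weights left. Define its noise level, temperature and critical temperature by
$$\varepsilon=\eta\sigma^2,\qquad T=\varepsilon(m-1),\qquad T_c(\mu)=\mu\sqrt{2\kappa}.$$
Let one step take time $\eta$. When label noise dominates the gradient noise, SGD is described by
$$\begin{aligned}da&=(\mu K(q)u-a)\,dt+\sqrt\varepsilon\,dW^a,\\ dw&=\big(\mu nK'(q)(v-qw)-\kappa T\|a\|^2w\big)dt+\sqrt{2\kappa\varepsilon}\,\|a\|(I-ww^\top)\,dW^w.\end{aligned}\tag{2}$$
All vectors are restricted to the mask, and all Brownian motions are independent, also across neurons. Appendix A.1 derives (2) as the limit of SGD for $\sigma\to\infty$ at fixed $\varepsilon$. All our theorems concern (2). A run uses $\int\sigma^2/\varepsilon\,dt$ samples.

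A *cycle* is a step schedule. It has a hot phase of duration $\ell^2$ at the peak learning rate, followed by a cold phase of duration $\ell^9$ at $\ell^{-7}$ times that rate. We have not optimized these exponents.

**LRR.** Every cycle has the same peak noise level $\varepsilon_0=T_0/(d-1)$. After a cycle, each neuron keeps its $\max\{s,\lceil(1-\alpha)m\rceil\}$ largest incoming weights and equally many largest outgoing weights, and $w$ is renormalized. Training continues from these weights. The last cycle has $m=s$. We assume that the constant $T_0$ satisfies
$$pT_0<T_c(1)\qquad\text{and}\qquad T_c(\bar\mu)<T_0.\tag{3}$$
Thus every neuron starts above its critical temperature and ends below it. At $90\%$ sparsity and $\bar\mu=1$, this allows a tenfold range of learning rates.

**WR and IMP.** WR uses the same cycles and pruning rule. After each pruning step, it resets the surviving weights to their values at time $t_0$ of the first cycle and renormalizes $w$. IMP is the case $t_0=0$.

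### 2.1 Training dynamics of one cycle

**Theorem 2.1.** *Fix a sufficiently small $\omega>0$. Run one cycle on a mask that contains the teacher's, from a state with $\|a\|=O(1)$. Let the peak temperature $T$ lie in a fixed compact subset of $(0,\infty)$.*

*(a) W.o.p., the neuron ends correct or mirrored.*

*(b) If $T\le(1+\omega)T_c$ and the neuron starts correct, it ends correct w.o.p.*

*(c) If $T\ge(1+\omega/2)T_c$ and the neuron starts mirrored, it ends correct with probability $1/2+o(1)$.*

*(d) Let $T\le(1-\omega)T_c$ and fix $c_0>0$. If initially $n,q\ge c_0$, the neuron ends correct w.o.p. If initially $n,q\le-c_0$, it ends mirrored w.o.p.*

The proof is in Appendix A.5. Parts (b) and (c) hold simultaneously on an interval of temperatures, which we call the *window*.

| Peak temperature | Correct neuron | Mirrored neuron |
|---|---|---|
| $T\le(1-\omega)T_c$ | stays correct | stays mirrored |
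| $(1+\omega/2)T_c\le T\le(1+\omega)T_c$ | stays correct | repaired with probability about $1/2$ |

### 2.2 Learning all signs by gradual pruning

The window depends on the unknown amplitude $\mu_j$, but LRR does not need to know where it is. Each pruning step lowers the temperature by a factor of about $1-\alpha$, so every neuron spends order $1/\alpha$ cycles in its own window.

**Theorem 2.2.** *Assume (3). There are constants $c,\alpha_0>0$ such that the following holds for $\ell^{-2}\le\alpha\le\alpha_0$. LRR returns the teacher's mask w.o.p., and each neuron fails to be correct with probability at most $e^{-c/\alpha}+O(d^{-N})$ for every $N$.*

*For $\alpha=\ell^{-2}$, LRR uses $\sigma^2d\,\mathrm{polylog}(d)$ samples, and w.o.p. all $k$ neurons are correct and the relative error is $O(\ell^{-2})$.*

The sample size is optimal up to logarithms. Even if $v$ and the mask are known, estimating $\mu u$ is a Gaussian mean estimation problem in dimension $s$, which needs order $\sigma^2s$ samples.

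### 2.3 No rewinding point is sufficient

The weights that WR returns have a short history, however many cycles were spent on the mask. They were trained on the starting mask until $t_0$, masked once, and trained until some final time $\tau$.

Consider such a history in which the final mask is the teacher's, or in which there is no masking step. We call it a *cooling run* if its temperature $T(t)$ is deterministic and $O(1)$, and if $\max\{T(t),T_*\}$ is non-increasing for a constant $T_*<T_c(1)$. The schedule may be chosen with knowledge of the teacher.

**Theorem 2.3.** *Fix $\gamma>0$. In every cooling run with at most $\sigma^2d^{4/3-\gamma}$ samples, the events $\{q_j(\tau)\le d^{-1/4}\}$ are independent, and each has probability at least $1/2-o(1)$. The expected relative error is at least*
$$\tfrac12\big(1-(\pi-1)^{-2}\big)-o(1)>0.39 .$$

Together with Theorem 2.2, the next statement gives the separation.

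**Corollary 2.4.** *Assume (3), and let $t_0$ be arbitrary.*

*(a) With the cycles and pruning rule of Theorem 2.2, WR returns the teacher's mask w.o.p. Its expected relative error exceeds $0.39$, and all neurons are correct with probability at most $(1/2+o(1))^k$.*

*(b) Let the first run use any non-increasing schedule and the last run any schedule. Suppose both are deterministic, are bounded by $\varepsilon_0$, and together use at most $\sigma^2d^{4/3-\gamma}$ samples. Then both bounds in (a) hold if WR is given the teacher's mask. Under any rule for choosing the mask, the probability of ending with the teacher's mask and all neurons correct is at most $(1/2+o(1))^k$.*

Fine-tuning, which uses only cold phases after the first cycle, fails in the same way. The first cycle is a cooling run, and cold phases preserve mirrored neurons (Lemma A.2).

The exponent $4/3$ cannot be increased.

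**Proposition 2.5.** *Let all $\mu_j=\mu$ and fix $0<\gamma<1/6$. Train on the starting mask at temperature exactly $T_c(\mu)$ for time $d^{1/3+\gamma}$, and then run a cold phase. This uses $O(\sigma^2d^{4/3+\gamma})$ samples, and each neuron ends correct with probability $1-o(1)$.*

## 3 Implications for Experiments

We report no new experiments. We compare consequences of Theorem 2.1 with the observations of Gadhikar & Burkholz (2024), and derive a prediction. The comparison is qualitative.

**Signs change early and then settle.** At density $m/d$, the peak temperature is about $T_0m/d$. Once it falls below $(1-\omega)T_c(1)$, part (d) shows that w.o.p. no surviving weight of the final mask changes its sign from one cycle to the next.

**LRR recovers from sign perturbations.** Any sign perturbation made before a cycle above the window leaves Theorem 2.2 intact, because part (a) applies to every starting state. Below the critical temperature there is a threshold. Suppose $\|u\|_\infty,\|v\|_\infty\to0$, and flip each sign of a correct neuron independently with a fixed probability $\theta$. By Chebyshev's inequality, $(n,q)\to(1-2\theta)(\mu,1)$ in probability. By part (d), the neuron recovers if $\theta<1/2$ and remains mirrored if $\theta>1/2$.

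**Signs are what WR is missing.** Combine the LRR mask and signs with the initial magnitudes. Since the teacher's entries are at least $\beta/\sqrt s$ in magnitude, both overlaps exceed a positive constant w.o.p. By part (d), one cycle then recovers the teacher.

**The learning rate can replace overparameterization.** Theorem 2.1 depends on the mask size only through $T$. Train the teacher's mask from a random initialization, and choose the peak learning rates to reproduce the temperatures of LRR. The first peak is then about $1/p$ times larger than in LRR, and the peaks decay geometrically. The proof of Theorem 2.2 applies unchanged, so this sparse training recovers all signs. By Theorem 2.3, no decaying schedule of bounded temperature does so with a comparable number of samples.

## 4 Conclusions

In our model, each ingredient of LRR has a separate function. Rewinding the learning rate erases wrong signs. Gradual pruning moves every neuron through the temperatures at which correct signs survive this. Keeping the weights lets the repairs accumulate, whereas WR discards them at every reset.

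The model has limits. It has two layers, Gaussian inputs and per-neuron pruning, and it omits warm-up and momentum. Its masks make the neurons decouple. The diffusion describes discrete SGD only for large label noise, and we give no rate for that limit. The window is also narrow: evaluating the fixed-point equation for $\mu=1$ suggests a width of about $5\%$ of $T_c$, so our guarantee needs much smaller pruning steps than the customary $20\%$. Whether the ratchet operates in deep or fully connected networks with many neurons remains open.

## A Appendix

Throughout, $d$ is large and $c,C$ are positive constants independent of $d$. Estimates are uniform over the admissible teachers, schedules and starting states. Inequalities between vectors or matrices are entrywise.

### A.1 Proofs: Reduction to Three Variables

**Loss.** The errors $a_j\psi(w_j\cdot x)-\mu_ju_j\psi(v_j\cdot x)$ of two different neurons are orthogonal in $L^2$. Either their output coordinates are disjoint, or they are centered functions of independent inputs. This gives (1).

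**Diffusion limit.** Let $P=I-ww^\top$ and $\Delta=y-f(x)$. An SGD step adds $\eta g_a$ to $a$ and $\eta g_w$ to $w$, where, on the mask,
$$g_a=\psi(w\cdot x)\Delta,\qquad g_w=(a\cdot\Delta)\psi'(w\cdot x)Px.$$
Their means are the negative gradients of (1). Since $\mathbb E\psi'^2=2\kappa$, their covariances are $\sigma^2I+O(1)$ and $2\kappa\sigma^2\|a\|^2P+O(1)$ as $\sigma\to\infty$, with $d$ and $k$ fixed.

No cross-covariance has a term of order $\sigma^2$. Within a neuron, $Px$ is centered and independent of $w\cdot x$. Between neurons, either the coordinates of $\zeta$ are disjoint, or the factors $\psi(w\cdot x)$ and $\psi'(w\cdot x)Px$ are centered and independent of those of the other neuron.

Renormalization adds $-\frac12\eta^2\|g_w\|^2w$ to leading order, with mean $-\eta\kappa T\|a\|^2w+o(\eta)$. Thus the means and covariances of the increments, divided by $\eta$, converge locally uniformly to the coefficients of (2). The fourth moments are $o(\eta)$, and (2) has a unique global solution. These conditions imply convergence in law on each phase of constant $\varepsilon$ (Stroock & Varadhan, 1979, Theorem 11.2.3). Pruning preserves this convergence, since ties have probability zero.

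**Overlaps.** From now on the mask contains the teacher's. Let $X=(n,q)$ and $B=\|a\|^2-n^2$. Itô's formula gives
$$dX=F(X)\,dt+dM,\qquad dB=(T-2B)\,dt+dM_3,$$
$$F_1=\mu K(q)-n,\qquad F_2=\mu nK'(q)(1-q^2)-\kappa T(n^2+B)q.$$
Here $dM_1=\sqrt\varepsilon\,dW_1$ and $dM_2=\sqrt{2\kappa\varepsilon(n^2+B)(1-q^2)}\,dW_2$, with independent $W_1,W_2$, and $d\langle M_3\rangle=4\varepsilon B\,dt$. The field $F$ depends on time through $T$ and $B$.

The kernel is increasing and convex, with $K(0)=0$ and $K'(q)=(\pi-\arccos q)/(\pi-1)$. Consequently,
$$\begin{gathered}qK(q)\ge cq^2,\qquad K'(q)\ge c\sqrt{1-q^2},\\ K(q)=\kappa q(1+q/\pi)+O(|q|^3),\qquad K'(q)=\kappa(1+2q/\pi)+O(q^2).\end{gathered}\tag{4}$$

Let $b$ solve $\dot b=T-2b$. We take $b(0)=B(0)$ for a given starting state and $b(0)=1$ for the random initialization. Put
$$D=\kappa Tb,\qquad A(D)=\begin{pmatrix}-1&\mu\kappa\\ \mu\kappa&-D\end{pmatrix}.$$
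The top eigenvalue $\lambda(D)$ is strictly decreasing and 1-Lipschitz. It vanishes at $D_c=\mu^2\kappa^2=\kappa T_c^2/2$. For bounded $D$, both entries of its unit eigenvector $e(D)$ are at least $c$.

**The good event.** Let $\delta=\ell/\sqrt d$. Over a time horizon of at most $d$, the following event $\mathcal G$ holds w.o.p.:
$$|M_i(t)-M_i(t')|\le\delta\sqrt{1+|t-t'|}\ \text{ for all }i,t,t',\qquad \|a\|\le C,\qquad |B-b|\le C\delta .$$
To see this, stop when $\|a\|$ exceeds a large constant. Until then, all quadratic variations grow at rate $O(1/d)$. The exponential martingale inequality and a union bound over intervals with integer endpoints give the first bound. Solving the linear equations for $n$ and $B$ then gives $|n|\le\max\{|n(0)|,\mu\}+C\delta$ and $|B-b|\le C\delta$, so the stopping never occurs. On $\mathcal G$,
$$F(X)=A(D)X+\frac{\mu\kappa}{\pi}\,(q^2,\,2nq)+O(|X|^3+\delta|X|).\tag{5}$$

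**Bounded time intervals.** On $\mathcal G$, Grönwall's inequality keeps $X$ within $O(\delta)$ of the solution of $\dot x=F(x)$ for any bounded time. For $\chi\in\{\pm1\}$ and $\chi x\ge0$, we have $\chi F_i(x)\ge-C|x_i|$. Hence, for bounded $t$,
$$\chi X(0)\ge0\quad\Longrightarrow\quad\chi X(t)\ge e^{-Ct}\chi X(0)-O(\delta).\tag{6}$$

**Masking.** Removing weights outside the teacher's support preserves $n$, does not increase $B$, and multiplies $q$ by a factor of at least $1$. It therefore preserves being correct or mirrored.

In a cooling run we need more precision. The initialization and dynamics are invariant under rotations that fix $u$ and $v$. Before masking, $a-nu$ and $w-qv$ therefore have uniform directions in $u^\perp$ and $v^\perp$. Let $\hat p=(s-1)/(d-1)$. By concentration on the sphere, masking acts w.o.p. as
$$B\mapsto\hat pB+O(\delta),\qquad q\mapsto\hat p^{-1/2}q\,\big(1+O(\delta+q^2)\big).\tag{7}$$
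At this step we multiply $b$ by $\hat p$, and we include (7) in $\mathcal G$.

### A.2 Proofs: Invariant Quadrants

**Lemma A.1.** *Let $\chi\in\{\pm1\}$. On $\mathcal G$, the following hold on any interval of length at most $\tau$, where $1\le\tau\le\sqrt d$.*

*(i) Let $z\in\mathbb R^2$ be fixed and sufficiently small. If $\chi F(z)\ge c$ throughout and $\chi(X-z)\ge0$ initially, then $\chi(X-z)\ge-o(1)$ throughout.*

*(ii) Suppose $D\le\bar D$ throughout, $\bar\lambda=\lambda(\bar D)>0$, and $C_1\delta\sqrt\tau\le r\le\bar\lambda/C_1$ for a sufficiently large constant $C_1$. If $\chi X\ge re(\bar D)$ initially, then $\chi X\ge re(\bar D)/2$ throughout. The interval may contain a masking step.*

*Proof.* In case (i), put $A_0=0$. In case (ii), put $z=\chi re(\bar D)$ and $A_0=A(\bar D)-\bar\lambda I$. Define
$$N(t)=\int e^{A_0(t-t')}\,dM(t'),$$
integrating from the start of the interval to $t$. The matrix $A_0$ is symmetric and negative semidefinite. Integration by parts in its eigenbasis gives $|N|\le C\delta\sqrt\tau$. Between masking steps, $Y=X-N$ is absolutely continuous, with $\dot Y=F(X)-A_0N$.

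Suppose $\chi(Y-z)\ge0$, with equality in coordinate $i$. The function $F_1$ increases in $q$. For small $|q|$, the function $F_2$ increases in $n$ on $|n|\le C$. Therefore
$$\chi\dot Y_i\ge\chi\big(F(z+N)-A_0N\big)_i .$$
In case (i), the right side is at least $c-o(1)$. In case (ii), we have $\chi(z+N)\ge re(\bar D)/2$. By (5) and $D\le\bar D$, the right side is then at least
$$\chi\big(A(\bar D)(z+N)-A_0N\big)_i-Cr^2=\bar\lambda\,\chi(z+N)_i-Cr^2>0.$$
So $Y$ cannot leave the quadrant $\chi(Y-z)\ge0$. In case (ii), masking only moves it further inside. The bound on $N$ completes the proof. ∎

### A.3 Proofs: The Cold Phase

**Lemma A.2.** *From any state with $\|a\|=O(1)$, a cold phase ends correct or mirrored w.o.p. If it starts with $X\ge c$, it ends correct w.o.p. If it starts with $X\le-c$, it ends mirrored w.o.p.*

*Proof.* Here $T\asymp\ell^{-7}$ and $\varepsilon\asymp\ell^{-7}/d$.

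**Leaving the origin.** The drift of $nq$ is
$$\mu qK(q)+\mu n^2K'(q)(1-q^2)-(1+o(1))\,nq .$$
For a small constant $h>0$, this is at least $c|X|^2$ on $\{nq\le h\}$. Near the origin, this follows from $\mu\kappa\ge\kappa>1/2$. Away from the origin, the sum of the first two terms is bounded below by a positive constant, by (4).

The drift of $n^2$ is at least $\varepsilon-C|X|^2$. For a small constant $c_1$, the process $H=nq+c_1n^2$ thus has drift at least $c(|X|^2+\varepsilon)$ on $\{nq\le h\}$. Also $|H|\le C|X|^2$, and its quadratic variation has rate at most $C\varepsilon|X|^2$.

For a large constant $\Lambda$, Itô's formula shows that $\operatorname{arsinh}(H/(\Lambda\varepsilon))$ has drift at least
$$\frac{c(|X|^2+\varepsilon)-C|X|^2/\Lambda}{\sqrt{H^2+\Lambda^2\varepsilon^2}}\ge c'>0 .$$
This process is $O(\ell)$ in absolute value. By optional stopping, the expected time until $nq\ge h$, or until the bound on $\|a\|$ fails, is $O(\ell)$ from every state. Applying Markov's inequality on successive intervals shows that $nq$ reaches $h$ by time $\ell^4$ w.o.p.

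**Convergence.** At that time $\chi X\ge c$ for some sign $\chi$. If this holds at the start, we skip the previous step. Lemma A.1(ii), with $\bar D=D_c/2$ and constant $r$, keeps $\chi X\ge c$ until the end of the phase.

While $1-q^2\ge\ell^{-4}$, the drift of $|q|$ is at least
$$c(1-q^2)^{3/2}-CT\ge c\ell^{-6}.$$
The martingale varies by $o(\ell^{-4})$ over the whole phase. Hence $1-q^2\le2\ell^{-4}$ at all times after $C\ell^6$. The linear equations for $n$ and $B$ give $n=\mu K(\chi)+O(\ell^{-4})$ and $B=O(\ell^{-7})$ at the end. The neuron is then within $O(\ell^{-2})$ of the minimum with $q=\chi$.

**Individual weights.** The process $a-nu$ is an Ornstein–Uhlenbeck process with noise level $\varepsilon$. Its final coordinates are $O(\ell\sqrt\varepsilon)=o(d^{-1/2})$ w.o.p.

Write $w=qv+\sqrt{1-q^2}\,\xi$. The drift in (2) does not rotate $\xi$, and the noise that moves $\xi$ is orthogonal to the noise in the closed system for $(a,q)$. As in the usual skew-product decomposition, $\xi$ is therefore an independent Brownian motion on the unit sphere of $v^\perp$, run with the clock
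$$S=\int\frac{2\kappa\varepsilon\|a\|^2}{1-q^2}\,dt .$$
Over the second half of the phase, $S\ge c\ell^2/d$. In this clock, each coordinate $\xi_i$ has drift $-\frac{m-2}2\xi_i$ and quadratic variation rate at most $1$. Condition on the clock and solve this linear equation. The exponential martingale inequality gives $|\xi_i|\le e^{-c\ell^2}+\delta$ w.o.p.

Thus $\|w-qv\|_\infty=O(\ell^{-2}\delta)=o(d^{-1/2})$. The teacher's nonzero entries are at least $\beta/\sqrt d$ in magnitude, so the conditions on signs and magnitudes follow. ∎

### A.4 Proofs: The Exit from the Origin Is a Fair Coin

Fix $0<\gamma<1/3$ and put $\rho=d^{-1/3}$. Consider a deterministic schedule of bounded temperature and duration $\tau\le d^{1/3-\gamma}$, with at most one masking step of the form (7).

Let $\Phi(t,t')$ be the propagator of $\dot x=A(D(t))x$, including the factor $\operatorname{diag}(1,\hat p^{-1/2})$ at masking. Using the Brownian motions $W=(W_1,W_2)$ that drive $X$, define
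$$G(t)=\Phi(t,0)G(0)+\int_0^t\Phi(t,t')\operatorname{diag}\big(\sqrt\varepsilon,\sqrt{2\kappa\varepsilon b}\big)\,dW(t'),$$
where $G(0)\sim\mathcal N(0,I/d)$ is independent of $W$. Let $\Gamma(t)$ be the covariance of $G(t)$ and $g^2=\operatorname{tr}\Gamma$. Let $t_*$ be the first time at which $g\ge\rho$, or $\tau$ if there is none. This time is deterministic, and $g\le C\rho$ on $[0,t_*]$.

**Lemma A.3.**

*(i) $g\ge d^{-1/2}$, and $\|\Phi(t,t')\|\le Cg(t)/g(t')$ for $t'\le t$.*

*(ii) If $g(t_*)\ge\rho$, each of the two events $\pm G(t_*)\ge\rho/\ell$ has probability $1/2-o(1)$.*

*(iii) If $|X(0)|\le\delta$ with probability $1-o(1)$, then with probability $1-o(1)$,*
$$X(t_*)=G(t_*)+\Phi(t_*,0)\big(X(0)-G(0)\big)+O\big(d^{-c}g(t_*)\big).$$

*Proof.* (i) The off-diagonal entries of $A$ are positive, so $\Phi$ and $\Gamma$ have nonnegative entries. Since $D=\kappa\varepsilon(m-1)b$,
$$\dot\Gamma_{22}\ge2\kappa\varepsilon b\,\big(1-(m-1)\Gamma_{22}\big).$$
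This keeps $\Gamma_{22}\ge1/d$.

Over an interval of length one, all entries of $\Phi$ lie in $[c,C]$. Over shorter intervals, $\Phi$ and its inverse are bounded. Factoring out the first unit interval therefore shows that both columns of any $\Phi(t,t')$ have norm at least $c\|\Phi(t,t')\|$. By nonnegativity,
$$g(t)^2\ge\operatorname{tr}\big(\Phi\,\Gamma(t')\Phi^\top\big)\ge c\|\Phi\|^2g(t')^2 .$$

(ii) We have $t_*>1$ and $g(t_*-1)\ge c\rho$. Applying $\Phi(t_*,t_*-1)$ shows that all entries of $\Gamma(t_*)$ are at least $c\rho^2$. On the other hand,
$$\tfrac{d}{dt}\det\Gamma=2\operatorname{tr}(A)\det\Gamma+\varepsilon\Gamma_{22}+2\kappa\varepsilon b\,\Gamma_{11}\le-2\det\Gamma+C\rho^2/d .$$
Masking changes the determinant by a bounded factor, so $\det\Gamma(t_*)\le C\rho^2/d=o(\rho^4)$. The coordinates of $G(t_*)$ are thus centered Gaussians with standard deviations of order $\rho$ and correlation tending to $1$.

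(iii) Put $\rho_1=\rho d^{\gamma/4}$. Stop when $|X|\ge\rho_1$, when $|B-b|>C\delta$, or when (7) fails. Until then, the equation for $X$ differs from that for $G$ by three terms:

- a drift of size at most $C\rho_1|X|$, by (5);
- a martingale with quadratic variation rate at most $C\varepsilon\,|(n^2+B)(1-q^2)-b|\le C\delta/d$;
- a jump of size at most $C\delta|X|$ at masking.

Let $\tilde X$ solve the equation with these terms switched off after stopping. If (7) fails, omit the jump term. If $|X(0)|>\delta$, stop at once and set $\tilde X(0)=0$. Define
$$E(t)=\tilde X(t)-G(t)-\Phi(t,0)\big(\tilde X(0)-G(0)\big).$$
For a fixed $P\ge2$, let $Z=\sup_{t\le t_*}\|\tilde X(t)\|_{L^P}/g(t)$, which is finite. Variation of constants, part (i), and the Minkowski and Burkholder–Davis–Gundy inequalities give
$$\sup_{t\le t_*}\frac{\|E(t)\|_{L^P}}{g(t)}\le C(\rho_1\tau+\delta)Z+C_P\sqrt{\tau\delta},\qquad Z\le C_P\ell+\sup_{t\le t_*}\frac{\|E(t)\|_{L^P}}{g(t)} .$$
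Both $\rho_1\tau$ and $\tau\delta$ are at most $d^{-c}$. Hence $Z\le C_P\ell$ and $\|E(t)\|_{L^P}\le d^{-c}g(t)$.

It remains to exclude stopping. For large $P$, Markov's inequality and a union bound give $|\tilde X|\le\rho d^{\gamma/8}$ at all integer times up to $t_*$, with probability $1-o(1)$. On $\mathcal G$ we have $|F(X)|\le C|X|$, so
$$|X(t)|\le C\big(|X(\lfloor t\rfloor)|+\delta\big)<\rho_1 .$$
By induction over unit intervals, the process is not stopped by $t_*$. Markov's inequality for $E(t_*)$ proves the claim. ∎

### A.5 Proofs: Learning Rate Rewinding

**Proof of Theorem 2.1.** Part (a) follows from $\mathcal G$ and Lemma A.2.

**Correct neurons survive (b).** Put $r=4\omega$ and $z=(\mu K(r)(1-r^2),\,r)$. Then $F_1(z)=\mu K(r)r^2>0$. A correct neuron starts with $B=o(1)$, so $\kappa TB\le(1+\omega)^2D_c+o(1)$ throughout the hot phase. By (4),
$$\begin{aligned}F_2(z)&\ge\mu^2K(r)K'(r)(1-r^2)^2-(1+r/4)^2D_cr-O(r^3)-o(1)\\&=D_c\Big(\frac3\pi-\frac12\Big)r^2-O(r^3)-o(1).\end{aligned}\tag{8}$$
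The implied constant does not depend on $\omega$, so this is positive for small $\omega$. Lemma A.1(i) keeps $X\ge z-o(1)$ during the hot phase, and Lemma A.2 finishes the proof.

**Mirrored neurons return to the origin (c).** Let $D_1=(1+\omega/2)D_c$, so that $\lambda(D_1)<0$. After a constant time $t_1$, both $D$ and $\kappa TB$ exceed $D_1$ for the rest of the hot phase. By (6), $X(t_1)\le0$.

For a small constant $r$ and $z=re(D_1)$, equation (5) gives $F(z)\le\lambda(D_1)z+O(r^2)\le-c$. Lemma A.1(i), with $\chi=-1$, keeps $q\le2r$ for the rest of the hot phase.

On $[-1,2r]$, convexity gives $|K(q)|\le\kappa(1+Cr)|q|$ and $0\le K'(q)\le\kappa(1+Cr)$. For small $r$, it follows that
$$X\cdot F(X)\le2\mu\kappa(1+Cr)|nq|-n^2-D_1q^2\le-c|X|^2 .$$
Apply Itô's formula to $e^{2ct}|X|^2$, stopped if any of the bounds above fails. On the event of no stopping, the second moment of $X(t)$ is at most $Ce^{-2ct}+C/d$. At the midpoint of the hot phase we therefore have $|X|\le\delta$ with probability $1-o(1)$.

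**They leave in a random direction (c).** Condition on such a midpoint state and apply Lemma A.3 from there, with an auxiliary independent $G(0)$. Over the remaining hot phase, $g=O(d^{-1/2})$ and the propagator contracts by $e^{-c\ell^2}$.

In the cold phase, $D\le D_c/2$. The propagator then dominates that of $A(D_c/2)$ entrywise, so its norm grows exponentially. By Lemma A.3(i), $g$ reaches $\rho$ within time $O(\ell)$, and
$$\|\Phi(t_*,0)\|\le C\rho\sqrt d\,e^{-c\ell^2}.$$
The initial term in Lemma A.3(iii) is thus negligible. Each of the events $\pm X(t_*)\ge\rho/(2\ell)$ has probability $1/2-o(1)$.

Lemma A.1(ii), with $\bar D=D_c/2$ and $r=\rho/(2\ell)$, preserves this sign until the end of the cycle. By part (a), the sign decides whether the neuron ends correct or mirrored.

**Signs are locked below $T_c$ (d).** After a constant time, $D\le(1-\omega)D_c$. By (6), we still have $\chi X\ge c$ at that time. Apply Lemma A.1(ii) with constant $r$, and then Lemma A.2. ∎

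**Proof of Theorem 2.2.** There are $O(1/\alpha)=O(\ell^2)$ cycles and polynomially many neurons. By induction and Theorem 2.1(a), w.o.p. every neuron ends every cycle correct or mirrored. Pruning then never removes a teacher weight, so the final mask is the teacher's.

Choose $\omega$ so small that $T_0>(1+\omega)T_c(\bar\mu)$. By (3), the peak temperature of each neuron starts above its window and ends below it. Consecutive peak temperatures have ratio at least $1-2\alpha$. For small $\alpha_0$, the window therefore contains $R\ge c/\alpha$ cycles.

From the first of these cycles on, a correct neuron stays correct w.o.p., by part (b). To end mirrored, a neuron must therefore remain mirrored in all $R$ cycles. By part (c) and the Markov property, this has probability at most $(2/3)^R$.

For $\alpha=\ell^{-2}$, a union bound covers all $k$ neurons, and (1) gives the error bound. Each cycle uses $O(\sigma^2d\,\ell^{16})$ samples. ∎

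### A.6 Proofs: Weight Rewinding

**Proof of Theorem 2.3.** Since $\varepsilon\le C/d$, the sample budget implies $\tau\le Cd^{1/3-\gamma}$. After decreasing $\gamma$, we may assume $\gamma<1/3$ and $\tau\le\bar\tau:=d^{1/3-\gamma}$.

Write $w(0)$ as a normalized Gaussian vector. This couples the initialization to $G(0)$ with $|X(0)-G(0)|\le C\delta^2$ w.o.p. By Lemma A.3(i) and (iii), with probability $1-o(1)$,
$$X(t_*)=G(t_*)+O(d^{-c}\rho).$$
If $g$ never reaches $\rho$, then $t_*=\tau$ and $|q(\tau)|\le\ell\rho\le d^{-1/4}$ with probability $1-o(1)$. Otherwise, $X(t_*)\le-\rho/(2\ell)$ with probability $1/2-o(1)$. We show that such a neuron cannot return to the origin.

Let $\tilde T=\max\{T,T_*\}$. Let $\tilde b$ solve $\dot{\tilde b}=\tilde T-2\tilde b$ from $\tilde b(0)=\max\{1,\tilde T(0)/2\}$, without a jump at masking. Since $\tilde T$ is non-increasing, $\tilde b\ge\tilde T/2$ at all times. Hence $\tilde D=\kappa\tilde T\tilde b$ is non-increasing, and $D\le\tilde D$. We claim that
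$$\lambda(\tilde D(t_*))\ge1/\bar\tau.\tag{9}$$

Suppose not. Then $\lambda(\tilde D)<1/\bar\tau$ on all of $[0,t_*]$. Let $t'$ be the infimum of the times with $T\le T_*$, or $t_*$ if that is earlier. After $t'$, the value $\tilde D$ converges exponentially to $\kappa T_*^2/2<D_c$, which forces $t_*\le t'+C$. Before $t'$ we have $\tilde T=T$, so $\tilde b-b$ decays at rate $2$, apart from one bounded jump. Together,
$$\int_0^{t_*}(\tilde D-D)\,dt\le C,\qquad\text{so}\qquad\int_0^{t_*}\max\{\lambda(D),0\}\,dt\le C .$$
Since $A$ is symmetric, all propagators on $[0,t_*]$ are then bounded. This gives $g(t_*)^2\le C\bar\tau/d=o(\rho^2)$, a contradiction. So (9) holds.

Apply Lemma A.1(ii) on $[t_*,\tau]$, with $\bar D=\tilde D(t_*)$ and $r=\rho/(2\ell)$. Its conditions hold because
$$\delta\sqrt{\bar\tau}=\ell d^{-1/3-\gamma/2}\ \ll\ r\ \ll\ d^{-1/3+\gamma}=1/\bar\tau .$$
Thus $q(\tau)<0$ with probability at least $1/2-o(1)$.

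The neurons are independent under (2). If $q\le d^{-1/4}$, then $|K(q)|\le1/(\pi-1)$. Minimizing (1) over $a$ shows that the neuron's squared error is at least $\mu^2(1-(\pi-1)^{-2})$. Summing over neurons and dividing by $\mathbb E\|f^*\|^2=\sum_j\mu_j^2$ gives the error bound. ∎

**Proof of Corollary 2.4.** The checkpoint has $\|a\|=O(1)$ w.o.p. Theorem 2.1(a) therefore applies to every cycle of WR, and the teacher's mask is found as in Theorem 2.2.

On that mask, the temperature is at most $pT_0+o(1)$. By (3), this is below some constant $T_*<T_c(1)$. In both (a) and (b), training the teacher's mask from the checkpoint is thus a cooling run, and Theorem 2.3 applies.

For an arbitrary mask rule, condition on everything before the last run, whose noise is fresh. The conditional probability of success is zero if the rule chooses another mask. Otherwise it equals that of the run on the teacher's mask. Taking expectations gives the bound. ∎

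**Proof of Proposition 2.5.** We have $D-D_c=O(e^{-2t})$, so the propagators are bounded. By Lemma A.3, $|X(\ell)|=o(1)$ with probability $1-o(1)$. From time $\ell$ on, (5) holds with $D_c$ in place of $D$.

Let $e=e(D_c)$, and let $e'$ be the other unit eigenvector of $A(D_c)$, whose eigenvalue is $-(1+D_c)$. Put $U=e\cdot X$ and $V=e'\cdot X$. At $X=Ue$, the quadratic term of (5) contributes $3\mu\kappa e_1e_2^2U^2/\pi$ to the drift of $U$. Hence
$$\operatorname{drift}(U)\ge cU^2-CV^2-C|X|^3-C\delta|X|,\qquad \operatorname{drift}(V^2)\le-2V^2+C|X|^3+C\delta|X|^2+C/d .$$
Choose a large constant $\Lambda$ and then a small constant $r$. In the ball $|X|\le r$, the process $H=U-\Lambda V^2$ has drift at least $cH^2-C\delta^2$. Its quadratic variation has rate between $c/d$ and $C/d$.

Set $h=d^{1/3}H$ and measure time in units of $d^{1/3}$. Then $h$ has drift at least $ch^2-o(1)$ and quadratic variation rate in $[c,C]$. Let $\Psi(h)=\arctan(h/L-1)$ for a large constant $L$. We have $|\Psi''|\le\Psi'/L$ everywhere, $\Psi''>0$ on $[-1,1]$, and $h^2\Psi'$ is bounded below by a positive constant on $|h|\ge1$. The drift of $\Psi(h)$ is therefore at least a positive constant.

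Since $\Psi$ is bounded, the expected time until $X$ leaves the ball, or the bound on $|B-b|$ fails, is $O(d^{1/3})$. So $X$ leaves before time $d^{1/3+\gamma}$ with probability $1-o(1)$.

Until then, $|V|\le Cr^2$ on $\mathcal G$, because $V$ has drift $-(1+D_c)V+O(r^2)$. Also $U\ge H\ge-o(1)$ with probability $1-o(1)$, by the drift bound and Doob's inequality. The exit point is therefore $re+O(r^2)$, which has positive coordinates.

Apply (8) and Lemma A.1(i) with a smaller corner $z$. They keep $X\ge c$ until the cold phase begins, and Lemma A.2 shows that the neuron ends correct. ∎
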